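# The Price of Radio Silence in Multi Robot Search for Independent Survivors

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of search and rescue robots can be planned one robot at a time. Singh, Krause and Kaiser [2009] proposed this *sequential allocation* of adaptive policies in place of planning on the product graph of the team. A product graph policy, however, reacts to the observations of every robot, whereas a single robot policy reacts only to its own.

We determine the cost of this difference for static, independently placed survivors and a noise-free sensor that sees exactly the area in which it rescues. The graph and the sensor footprints are arbitrary. In this model, fixed paths always achieve half of the product graph optimum. Our main result is that, already for three robots, individually adaptive policies guarantee no more. This remains true if the robots may broadcast $o(n)$ bits, where $n$ is the number of survivors. For two robots, the worst-case ratio lies between $0.5$ and $0.52$. For $k\ge2$ robots with disjoint territories, it is exactly $k-k(k-1)\ln\frac{k}{k-1}$. Conversely, a constant number of bits per robot and survivor always suffices to come within any fixed relative error of the optimum. Finally, for teams of unbounded size, sequential allocation with an exact single robot solver has worst-case ratio exactly $2-\sqrt3$ against the product graph optimum.

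## 1 Introduction

When several helicopters search for the same missing person, the one that finds her can turn to someone else. The others can do so only if they are told. Radio links are often unreliable after a disaster, so it is important to know how much a team loses when each robot acts on its own observations.

Three classes of plans are relevant. A *nonadaptive* team follows paths fixed in advance. In a *silent* team, the robots agree on policies beforehand, and each then adapts to what it sees. A *centralized* team pools all observations at every step, and behaves like one robot on the product graph. Singh *et al.* [2009] showed that sequential allocation with an $\eta$-approximate single robot solver achieves a fraction $1/(\eta+1)$ of the utility of the best tuple of single robot policies. They offered it as a scalable substitute for product graph planning. When each policy uses only its own robot's observations, their benchmark is the best silent team. Their theorem does not say how far this is from the best centralized team.

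Most related work compares other pairs of plans. Greedy allocation [Fisher *et al.*, 1978; Singh *et al.*, 2007] can be improved by continuous methods [Calinescu *et al.*, 2011], and the effect of messages sent during planning has been quantified [Grimsman *et al.*, 2020]. These results do not concern observations made during execution. For monotone submodular functions of independent items, the gap between adaptive and nonadaptive plans is $e/(e-1)$ under a matroid constraint [Asadpour and Nazerzadeh, 2016] and $2$ under prefix-closed constraints [Bradac *et al.*, 2019]. Their lower bounds apply to plans that use no observations. The closest work is that of Fujii [2025], on one-shot games with submodular welfare. With $k$ players, acting on private types alone retains a fraction $1-1/e$ of the optimum if types are independent, and $\Theta(1/\sqrt k)$ if they are correlated. The tight examples let the number of players grow.

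In a very large team, each robot may see almost nothing, and it is easy to make adaptivity worthless. In a team of three, each robot can collect a third of the data. We show that even this may be of no use. The reason is that robots can divide an area without overlap only while they agree on what remains to be searched, and a robot that acts on a private discovery breaks the agreement.

For independently placed static survivors and a noise-free rescue sensor, our contributions are:

- A three robot instance on which no silent team rescues noticeably more than half as many survivors as a centralized team, even with $o(n)$ broadcast bits. This is tight, since fixed paths always achieve one half.
- The exact worst-case ratio for every number of robots when their territories are disjoint. It exceeds one half, so overlap is essential to the first result.
- A protocol that nearly matches any centralized policy with $O(kn)$ bits, regardless of the map size and the time horizon.
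- The exact guarantee of sequential allocation against the centralized optimum, for every $\eta\ge1$, over teams of all sizes.

## 2 Problem statement

A team of $k$ robots moves in lockstep on a finite graph $\mathcal G=(\mathcal V,\mathcal E)$. A path is *feasible* for robot $i$ if it leads from that robot's starting location to its finishing location in at most $B$ steps. Every robot must follow a feasible path in every state of the world.

The ground is divided into a finite set $\mathcal C$ of *cells*, and each location $s$ has a *footprint* $\mathcal W_s\subseteq\mathcal C$. There are $n$ survivors. Survivor $e$ occupies a cell $X_e$ drawn from a known distribution $p_e$, independently of the others. The state $X=(X_e)_e$ does not change. A robot at $s$ *scans* $\mathcal W_s$: it learns which survivors are in each of these cells, and rescues them. The utility $U(\pi)$ of a policy is the expected number of distinct survivors rescued. A union of policies scans every cell that one of them scans, and we write $U_\pi(\pi')=U(\pi\cup\pi')-U(\pi)$. The function $U$ is monotone and submodular on policies. It is the rescue utility of Singh *et al.* [2009], with only their short range sensor.

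We write $\mathrm{OPT}$ for the largest utility of a centralized team, and $\mathrm{OPT}_{\rm fix}$ for that of a nonadaptive team.

In a *$b$-bit team*, the robots may broadcast at most $b$ bits in total between their moves. Each move and each bit of a robot depends on its own observations and on earlier broadcasts. The clock and the earlier broadcasts determine who speaks next and when the next move occurs, so timing carries no extra information. We write $\mathrm{OPT}_b$ for the largest utility of such a team. Silent teams are the case $b=0$, and
$$\mathrm{OPT}_{\rm fix}\le \mathrm{OPT}_0\le \mathrm{OPT}_b\le \mathrm{OPT}.$$
We place no limit on computation. Private or shared random coins change none of these values, since the coins can be fixed to their best outcome.

Some restriction on the sensors is needed for any constant guarantee. Suppose one survivor is uniform on $m$ cells, one robot sees every cell but can rescue in none, and a second robot can afterwards reach one cell of its choice. Then $\mathrm{OPT}=1$ and $\mathrm{OPT}_0=1/m$.

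## 3 Structure in multi robot search

Let $\pi^*$ be an optimal deterministic centralized policy, extended in any feasible way to observations of probability zero. In each time step, list the newly scanned cells in a fixed order. The *owner* of such a cell is the lowest-numbered robot that scans it in that step. We may then regard $\pi^*$ as a decision tree that *queries* distinct cells one at a time. The answer to a query is the set of survivors in the cell.

Fix a survivor $e$. The *$e$-free run* is the sequence $v_1,\dots,v_r$ of cells that $\pi^*$ queries when $e$ is deleted from the world. Put
$$t_0=0,\qquad t_q=p_e(v_1)+\dots+p_e(v_q),\qquad c_e=t_r .$$
The $e$-free run is independent of $X_e$, and the true run follows it until $e$ is found. So, given the other survivors, $\pi^*$ reaches the query $v_q$ with $e$ still missing with probability $1-t_{q-1}$, and it rescues $e$ with probability $c_e$. In particular,
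$$\mathrm{OPT}=\sum_e\mathbb E[c_e].\tag{1}$$

A standard way to obtain a nonadaptive plan is to run the adaptive one in a sampled world [Gupta *et al.*, 2016; Bradac *et al.*, 2019]. We need a version that also measures what this plan adds to another policy.

**Proposition 1.** *Let $P_1,\dots,P_k$ be the paths of $\pi^*$ in a world drawn from the prior independently of the real one. For every team policy $\pi$ and every $\theta\in[0,1]$,*
$$\mathbb E\,[U_\pi(P_1\cup\dots\cup P_k)]\ \ge\ (\theta-\theta^2/2)\,\mathrm{OPT}-\theta\,U(\pi).$$
*In particular, taking $\pi=\emptyset$ and $\theta=1$ gives $\mathrm{OPT}_{\rm fix}\ge \mathrm{OPT}/2$.*

Proofs of all results are given in the Appendix.

## 4 Search with limited communication

In Section 4.1 we show that a silent team may be unable to improve on Proposition 1. Section 4.2 treats disjoint territories, and Section 4.3 shows how much communication closes the gap.

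### 4.1 Robots that share a territory

The construction has parameters $k,H,L,N$, where $H$ divides $N$.

1. **Rounds.** There are $n=LN$ survivors, divided into $L$ *batches* of size $N$. The batches are searched in turn. Batch $\ell$ is searched in rounds $(\ell,0),\dots,(\ell,H-1)$.

2. **Lists.** In round $(\ell,j)$, each robot chooses a *list* $R$ of at most $(1-j/H)N$ survivors of batch $\ell$. For $j\ge1$, the list must be a subset of the robot's previous list. A *history* is a legal sequence of lists for an initial segment of the rounds. Let $\mathcal H$ be the set of histories.

3. **Graph.** Robot $i$ has a location $(i,h)$ for every $h\in\mathcal H$, and starts at the empty history. Edges join each history to its extensions by one round. The robot's finishing location is adjacent to all its complete histories, and $B=LH+1$. A feasible path is thus a legal choice of one list per round.

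4. **Prior.** Survivor $e$ has its own cells $(e,j,\varphi)$, one for each *layer* $j\in\{0,\dots,H-1\}$ and each function $\varphi:\mathcal H\to\{1,\dots,k\}$. Its position $X_e=(e,J_e,\varphi_e)$ is uniform on these cells.

5. **Footprints.** If $h$ ends in round $(\ell,j)$ with list $R$, then
$$\mathcal W_{(i,h)}=\{(e,j,\varphi):e\in R,\ \varphi(h)=i\}.$$
Starting and finishing locations have empty footprints.

Steps 4 and 5 use a partition system of the kind familiar from the hardness of set cover [Feige, 1998]. Each robot scans a fraction $1/k$ of the current layer of every survivor on its list. Robots with equal histories scan disjoint parts, and robots with different histories scan independent parts.

A centralized team keeps one common list and deletes survivors as they are found. The lists are just long enough for it to rescue almost everyone.

A silent team has two options. Robots that keep equal histories avoid overlap, but we show that their common list carries essentially no information about who is still missing. This is in the spirit of the observation of Gács and Körner [1973] that correlated data need not allow exact agreement. A robot that goes its own way can use its discoveries, but its scans are then independent of the others' for the rest of the mission. With three robots, the resulting overlap outweighs the gain.

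**Theorem 2.** *For every $\varepsilon>0$ there is $\kappa>0$ such that, for infinitely many $n$, some instance with three robots and $n$ survivors satisfies*
$$\mathrm{OPT}\ge(1-\varepsilon)n\qquad\text{and}\qquad \mathrm{OPT}_b\le(\tfrac12+\varepsilon)n\quad\text{for all } b\le\kappa n .$$
*The same holds for two robots with $\frac12$ replaced by $\frac32-\ln\frac83<0.52$.*

Further robots with empty footprints can be added freely. Together with Proposition 1, this shows that the infimum of $\mathrm{OPT}_0/\mathrm{OPT}$ is exactly $1/2$ for every $k\ge3$. The bound applies to every method of assembling a team from policies that use only their own observations, including exhaustive search over tuples of POMDP policies.

### 4.2 Robots with disjoint territories

The *territory* of a robot is the set of cells it scans on some feasible path. For $k\ge2$, define
$$g_k(t)=\frac{1-t}{1-t/k},\qquad \beta_k=\int_0^1g_k(t)\,dt=k-k(k-1)\ln\frac{k}{k-1}.$$
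Thus $\beta_2\approx0.614$, $\beta_3\approx0.567$, and $\beta_k=\frac12+\frac1{6k}+O(k^{-2})$.

**Theorem 3.** *Every instance with $k\ge2$ robots and pairwise disjoint territories satisfies $\mathrm{OPT}_0\ge\beta_k\,\mathrm{OPT}$. Conversely, for every $k\ge 2$ and $\varepsilon>0$ there is $\kappa>0$ such that, for infinitely many $n$, some such instance satisfies $\mathrm{OPT}\ge(1-\varepsilon)n$ and $\mathrm{OPT}_b\le(\beta_k+\varepsilon)n$ for all $b\le\kappa n$.*

To achieve $\beta_k$, each robot simulates the entire team in private. It feeds its real discoveries into the simulation, and adds fictitious ones at the rate that gives the simulated run the correct distribution.

### 4.3 Trading off communication and utility

A centralized policy may depend on the exact cell and time of every discovery, and these can take arbitrarily many bits to describe. A coarse description turns out to be enough.

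The robots run one common simulation of $\pi^*$ against fictitious survivors. Whenever they have scanned a further $1/K$ of a survivor's prior mass, each robot says whether it found that survivor there. If one did, the fictitious copy is placed in the next $1/K$ of the mass. The fictitious copy therefore usually appears just after the real survivor has been rescued.

**Theorem 4.** *For every instance and every integer $K\ge2$,*
$$\mathrm{OPT}_{kKn}\ \ge\ \Big(1-\frac{1+\ln K}{K}\Big)\mathrm{OPT}.$$

Fix $k\ge3$ and a ratio strictly between $1/2$ and $1$. By Theorems 2 and 4, the number of bits needed to guarantee this ratio is of order $n$. The positive parts of Theorems 3 and 4 convert a given centralized policy. They do not provide an efficient way to find one.

## 5 Sequential allocation

Sequential allocation chooses $\pi_1,\dots,\pi_k$ in order. Policy $\pi_i$ approximately maximizes the utility added to $\pi^{(1:i-1)}=\pi_1\cup\dots\cup\pi_{i-1}$. Combining the guarantee of Singh *et al.* [2009] with $\mathrm{OPT}_{\rm fix}\ge \mathrm{OPT}/2$ gives a ratio of $1/(2\eta+2)$ against the centralized optimum. The exact ratio is
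$$a_\eta=1+\eta-\sqrt{\eta^2+2\eta}.$$

**Theorem 5.** *Let $\eta\ge1$. Suppose that $U_{\pi^{(1:i-1)}}(\pi_i)\ge\frac1\eta U_{\pi^{(1:i-1)}}(P)$ for every $i$ and every feasible path $P$ of robot $i$. Then*
$$U(\pi^{(1:k)})\ge a_\eta\,\mathrm{OPT}.$$
*For every $\varepsilon>0$ there is an instance, with sufficiently many robots, and a run in which each $\pi_i$ is within a factor $\eta$ of the best silent policy for robot $i$, yet $U(\pi^{(1:k)})\le(a_\eta+\varepsilon)\mathrm{OPT}$.*

For an exact solver, the guarantee is $a_1=2-\sqrt3\approx0.268$. For large $\eta$, it is asymptotic to $1/(2\eta)$.

## 6 Conclusions

We compared teams built from single robot policies with product graph planning, for independently placed static survivors and a noise-free rescue sensor. Sequential allocation with an exact solver guarantees a fraction $2-\sqrt3$ of the product graph optimum. With three or more robots, no allocation rule for silent teams can guarantee more than one half, which fixed paths already achieve. Passing one half by a constant requires a number of bits linear in the number of survivors. For a fixed team size, linearly many bits also suffice to approach the optimum.

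Two questions remain open. For two robots with a shared territory, we have only placed the worst-case ratio between $0.5$ and $0.52$. Also, our hard instances are very large abstract graphs, and we do not know the ratio for a small team with circular footprints in the plane.

## References

A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62(8):2374–2391, 2016.

D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*, 2019.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8:73–87, 1978.

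K. Fujii. The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655, 2025.

P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2(2):149–162, 1973.

D. Grimsman, M. R. Kirchner, J. P. Hespanha, and J. R. Marden. The impact of message passing in agent-based submodular maximization. arXiv:2004.03050, 2020.

A. Gupta, V. Nagarajan, and S. Singla. Algorithms and adaptivity gaps for stochastic probing. In *SODA*, 2016.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

A. Singh, A. Krause, C. Guestrin, W. J. Kaiser, and M. A. Batalin. Efficient planning of informative paths for multiple robots. In *IJCAI*, 2007.

A. Singh, A. Krause, and W. J. Kaiser. Nonmyopic adaptive informative path planning for multiple robots. In *IJCAI*, 2009.

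## APPENDIX

We repeatedly use that, for a nonincreasing function $f$ on $[0,1]$ and $c\in[0,1]$,
$$\int_0^cf(t)\,dt\ \ge\ c\int_0^1f(t)\,dt.\tag{2}$$

**Proof of Proposition 1.** Fix $e$. Let $w(v)$ be the probability that $\pi$ rescues $e$ given $X_e=v$, with $w(v)=0$ if $p_e(v)=0$. Let $u_e=\sum_vp_e(v)w(v)$, so that $U(\pi)=\sum_eu_e$.

Condition on the sampled positions of the survivors other than $e$, which fix the $e$-free run in the sampled world. The paths then scan $v_q$ with probability at least $1-t_{q-1}$, independently of the real world. Hence $e$ is rescued by the paths and not by $\pi$ with probability at least
$$\begin{aligned}
\sum_qp_e(v_q)(1-t_{q-1})(1-w(v_q))
&\ge\sum_qp_e(v_q)\min(1-t_{q-1},\theta)-\theta u_e\\
&\ge\int_0^{c_e}\min(1-t,\theta)\,dt-\theta u_e\\
&\ge(\theta-\theta^2/2)\,c_e-\theta u_e .
\end{aligned}$$
The first step uses $x(1-w)\ge\min(x,\theta)-\theta w$ for $x,w\in[0,1]$, and the last uses (2). Take expectations, sum over $e$, and apply (1). □

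**Proof of Theorem 2.** We use the instance of Section 4.1 and begin with two lemmas, valid for every $k\ge2$.

**Lemma 6.** $\mathrm{OPT}\ge n\,\big(1-H/(2\sqrt N)\big)$.

*Proof.* Let all robots use the same lists. In round $(\ell,0)$, the list is the whole batch. In each later round, they delete the survivors just found, and then discard as few others as possible to meet the size limit.

The histories are equal, so the team scans the entire current layer of each listed survivor. Every survivor who is never discarded is therefore rescued. Moreover, before the discarding in round $(\ell,j)$, all listed survivors have $J_e\ge j$. The number of survivors in the batch with $J_e\ge j$ is binomial, with mean $(1-j/H)N$ and standard deviation at most $\sqrt N/2$. So at most $\sqrt N/2$ survivors are discarded per round in expectation, and there are $LH$ rounds. □

Now fix a deterministic $b$-bit team and $\delta>0$. For a round $(\ell,j)$, write $t=j/H$. Let $A$ be the set of survivors of batch $\ell$ with $J_e=j$, and let $R_i$ be the list of robot $i$. Put
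$$z=\frac HN|A|,\qquad x_i=\frac HN|A\cap R_i| .$$
A robot's history in a round includes the list chosen in that round.

**Lemma 7.** *With probability at least $1-2^{b+1}(k^2+1)LH\exp(-2\delta^2N/H^2)$, the following hold in every round.*

*(a) $z\le1+\delta$, and $x_i\le g_k(t)+\delta$ for every robot $i$.*

*(b) If robot $i$ has the same history as another robot, then $x_i\le1-t+2\delta$.*

*Proof.* First consider one robot $i$ following a deterministic silent policy, and one round $(\ell,j)$. Let $h_0,\dots,h_{j-1}$ be its histories in the earlier rounds of this batch. For $e\in R_i$ and $i'\in\{1,\dots,k\}$, define
$$C_{i'}(e)=\{(e,j',\varphi):j'<j,\ \varphi(h_{j'})=i'\}.$$
These $k$ sets are disjoint, and each has prior mass $t/k$. Because lists are nested, $C_i(e)$ is exactly the set of cells of $e$ that robot $i$ has scanned before this round. Define $\rho_i$ by
$$|\{e\in R_i:X_e\notin C_i(e)\}|=\rho_iN(1-t/k).\tag{3}$$

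Condition on the robot's observations before the round. They determine $R_i$, the sets $C_{i'}(e)$, and $\rho_i$. The conditioning event specifies the cells of the survivors found, and says of each other survivor only that it avoids the scanned cells. The survivors counted in (3) are therefore independent, and each is uniform on its cells outside $C_i(e)$. It follows that

- $|A\cap R_i|$ is binomial with mean $\rho_iN/H$;
- for each $i'\ne i$, the count $|\{e\in R_i:X_e\in C_{i'}(e)\}|$ is binomial with mean $\rho_iNt/k$.

Also, without any conditioning, $|A|$ is binomial with mean $N/H$. By the inequality of Hoeffding [1963], a sum of at most $N$ independent indicators differs from its mean by more than $\delta N/H$ with probability at most $2\exp(-2\delta^2N/H^2)$.

The team has at most $2^b$ possible transcripts of broadcasts. For each transcript and robot, define a silent policy that moves as if that transcript were being broadcast. Complete it in any feasible way on observations that cannot occur with the transcript. In every world, each robot's actual path is the path of its silent policy for the actual transcript.

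Take a union bound over transcripts, robots, rounds and counts. With the stated probability, all the counts above are within $\delta N/H$ of the stated means, in particular for the actual paths. Assume this from now on.

Then $z\le1+\delta$ and $|x_i-\rho_i|\le\delta$. Since $|R_i|\le(1-t)N$, equation (3) gives $\rho_i\le g_k(t)$. This proves (a).

For (b), let $i'\ne i$ have the same history as $i$. The two robots have the same list $R$ and the same sets $C_1(e),\dots,C_k(e)$, and $x_i=x_{i'}$. Split $R$ according to whether $X_e\in C_i(e)$. The survivors outside $C_i(e)$ are counted by (3) for robot $i$. The survivors inside form one of the binomial counts of robot $i'$. Therefore
$$1-t\ \ge\ \frac{|R|}N\ \ge\ \rho_i\Big(1-\frac tk\Big)+\rho_{i'}\frac tk-\delta\ \ge\ x_i-2\delta .\qquad\square$$

*The yield of a round.* In each round, partition the robots into *squads* with equal histories. For $e\in A$, let
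$$f_e=1-\prod_{S}\Big(1-\frac{|S|}k\Big),$$
where the product is over the squads $S$ whose list contains $e$.

Condition on the entire world except the functions $\varphi_e$ for $e\in A$. No robot has yet scanned layer $j$ of this batch, so the conditioning determines every history in the round. The values of $\varphi_e$ at distinct histories are still independent and uniform. Hence $f_e$ is the conditional probability that $e$ is rescued.

Each survivor belongs to $A$ in exactly one round, and can be rescued only then. Setting $Y_{\ell,j}=\frac HN\sum_{e\in A}f_e$, the team's utility is
$$\mathbb E\Big[\sum_{\ell=1}^L\frac NH\sum_{j=0}^{H-1}Y_{\ell,j}\Big].\tag{4}$$
The term of each batch is at most $N$ in every world.

We bound $f_e$ by linear functions of the list indicators. Each inequality below is checked by substituting the possible values.

- With one squad, $f_e$ is the indicator that $e$ is listed.
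- For $k=3$ with a pair and a single robot, let $\alpha$ and $\alpha'$ indicate that $e$ is on their respective lists. Then $f_e=(6\alpha+3\alpha'-2\alpha\alpha')/9$, which is at most both $(2+4\alpha+\alpha')/9$ and $(2\alpha+\alpha')/3$.
- For $k=3$ with three single robots, let $d$ of them list $e$. Then $f_e=1-(2/3)^d$, which is at most both $(1+2d)/9$ and $d/3$.
- For $k=2$ with two single robots, $f_e=1-2^{-d}$, which is at most both $(1+d)/4$ and $d/2$.

Summing any of these bounds over $A$ bounds $Y_{\ell,j}$ by a nonnegative combination of $z$ and the $x_i$ whose coefficients total at most $1$. On the event of Lemma 7, we obtain $Y_{\ell,j}\le y(t)+2\delta$, with $y$ as follows.

| $k$ | Squad sizes | $y(t)$ | $\int_0^1y$ |
|---|---|---|---|
| 2 or 3 | $k$ | $1-t$ | $1/2$ |
| 3 | 2, 1 | $\min\Big\{\frac{2+4(1-t)+g_3(t)}9,\ \frac{2(1-t)+g_3(t)}3\Big\}$ | $<0.47$ |
| 3 | 1, 1, 1 | $\min\Big\{\frac{1+6g_3(t)}9,\ g_3(t)\Big\}$ | $<0.49$ |
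| 2 | 1, 1 | $\min\Big\{\frac{1+2g_2(t)}4,\ g_2(t)\Big\}$ | $\frac32-\ln\frac83$ |

For the second and third rows, use the first expression on $[0,\frac12]$ and the second on $[\frac12,1]$. Since
$$\int_0^{1/2}g_3=\tfrac32-6\ln\tfrac65<0.407,\qquad\int_{1/2}^1g_3=\tfrac32-6\ln\tfrac54<0.162,$$
the two integrals are at most
$$\frac{1+1.5+0.407}9+\frac{0.25+0.162}3<0.47,\qquad\frac{0.5+6\cdot0.407}9+0.162<0.49 .$$
In the last row, the two expressions cross at $t=2/3$, and the integral equals
$$\tfrac16+\tfrac12\big(\tfrac43-2\ln\tfrac32\big)+\big(\tfrac23-2\ln\tfrac43\big)=\tfrac32-\ln\tfrac83 .$$

*Summing over batches.* Put $\mu_3=\frac12$ and $\mu_2=\frac32-\ln\frac83$. Two histories that differ never become equal again, so squads can only split. Thus in all but at most $k-1$ batches, the squads are the same in every round.

Each function $y$ is nonincreasing with values in $[0,1]$, so $\frac1H\sum_{j}y(j/H)\le\int_0^1y+\frac1H$. On the event of Lemma 7, a batch with constant squads therefore contributes at most $N(\mu_k+2\delta+1/H)$ to the sum in (4). If $\tau$ is the probability that this event fails, the utility is at most
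$$n\Big(\mu_k+2\delta+\frac1H+\frac{k-1}L+\tau\Big).$$

Choose $\delta=\varepsilon/10$, $H=L=\lceil10/\varepsilon\rceil$ and $\kappa=\delta^2/(H^2L)$. For $b\le\kappa n=\delta^2N/H^2$, Lemma 7 gives $\tau\to0$ as $N\to\infty$, uniformly over all $b$-bit teams. For all large multiples $N$ of $H$, the utility is thus at most $(\mu_k+\varepsilon)n$, and Lemma 6 gives $\mathrm{OPT}\ge(1-\varepsilon)n$. □

**Proof of Theorem 3.** *The guarantee.* Robot $i$ runs a private copy of $\pi^*$ and makes the moves that this copy assigns to it. It answers the copy's queries with *reports*, as follows.

Suppose cell $v$ is queried and survivor $e$ has not yet been reported. Let $p=p_e(v)$. If $p=0$, the robot does not report $e$. Otherwise, let $t$ be the $p_e$-mass of the cells queried earlier, and let $m_i\le t$ be the mass of those owned by $i$.

- If another robot owns $v$, report $e$ with probability $p/(1-t)$.
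- If robot $i$ owns $v$, it has really scanned $v$. Report $e$ if it is there. Otherwise report it with a probability $\lambda\in[0,1]$ satisfying
$$(1-\lambda)\Big(1-\frac p{1-m_i}\Big)=1-\frac p{1-t}.$$
Such a $\lambda$ exists because $m_i\le t$.

All coins are independent. A sequence of reports fixes the sequence of queries, and its probability given $X$ is a product over survivors. The factor of an unreported survivor is a constant times the indicator that it avoids the queried cells owned by $i$. So, given the reports, the unreported survivors are independent, and each has its prior conditioned on avoiding those cells.

Consequently, each unreported survivor is reported at the next query with probability $p/(1-t)$, independently of the others. These are the transition probabilities of the true run of $\pi^*$, so the private run has the same distribution as the true run. In addition, at a query owned by $i$, an unreported survivor is really found with probability $p/(1-m_i)$.

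Territories are disjoint, so the team's utility is the sum of the robots' utilities. By Section 3, survivor $e$ is rescued with probability at least
$$\mathbb E\Big[\sum_q\frac{(1-t_{q-1})\,p_e(v_q)}{1-m_{i(q)}(t_{q-1})}\Big].\tag{5}$$
Here the sum is over the queries of the $e$-free run with $p_e(v_q)>0$, and $i(q)$ is the owner of $v_q$. The function $m_i(t)$ starts at $0$, has slope $1$ on the intervals $[t_{q-1},t_q]$ with $i(q)=i$, and is constant elsewhere. Thus $\sum_im_i(t)=t$.

Let $\Lambda(t)=-\sum_i\ln(1-m_i(t))$. On $[t_{q-1},t_q)$, the ratio $(1-t)/(1-m_{i(q)}(t))$ is nonincreasing and equals $(1-t)\Lambda'(t)$. The sum in (5) is therefore at least
$$\int_0^{c_e}(1-t)\Lambda'(t)\,dt=\int_0^1\Lambda(\min(s,c_e))\,ds,$$
where we wrote $1-t=\int_t^1ds$ and exchanged the integrals.

By convexity, $\Lambda(t)\ge\Lambda_0(t):=-k\ln(1-t/k)$. The same identity for $\Lambda_0$ shows that the sum is at least $\int_0^{c_e}g_k(t)\,dt$, which is at least $\beta_kc_e$ by (2). Equation (1) completes the proof of the guarantee.

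*Tightness.* Take the instance of Section 4.1 with $L=1$, and keep only the cells whose function $\varphi$ is constant, with the uniform prior on them. The territories are then disjoint. The proofs of Lemmas 6 and 7 use only that each single value $\varphi_e(h)$ is uniform and independent of $J_e$, so both lemmas still hold.

Now $f_e$ is $1/k$ times the number of robots that list $e$. On the event of Lemma 7, this gives $Y_{1,j}=\frac1k\sum_ix_i\le g_k(j/H)+\delta$. The utility is thus at most $n(\beta_k+\delta+1/H+\tau)$. Choose $\delta$ and $H$ as before, set $\kappa=\delta^2/H^2$, and let $N\to\infty$. □

**Proof of Theorem 4.** *Ranks.* Consider any procedure that queries distinct cells one at a time. For each $e$, assign to a query of $v$ the interval $(t,t+p_e(v)]$, where $t$ is the $p_e$-mass queried earlier. If the query finds $e$, give $e$ a *rank* $\xi_e$, uniform in this interval. The procedure may depend on earlier answers, earlier ranks and independent coins.

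Given the past, each missing survivor is found at the next query with probability $p_e(v)/(1-t)$, independently of the others, and its rank is then uniform in the interval. The same transition rule results if independent uniform ranks in $(0,1]$ are drawn in advance, and $e$ is found at the query whose interval contains $\xi_e$. We may therefore use this second description. It also shows that answering the queries of $\pi^*$ according to any independent uniform ranks reproduces the distribution of its true run.

*Fictitious ranks.* For each $e$, the robots share independent random variables $\omega_e$ and $Z_e$. The first is uniform on $(0,1]$. The second takes values in $\{1,\dots,K\}$, with
$$\Pr[Z_e>j]=\frac{K-j}{K-j+1}\qquad(1\le j\le K).$$
Define
$$I_e=\lceil K\xi_e\rceil,\qquad I'_e=\min(I_e+1,Z_e),\qquad\zeta_e=\frac{I'_e-1+\omega_e}K .$$
For $1\le j\le K$,
$$\Pr[I'_e>j]=\Pr[I_e\ge j]\,\Pr[Z_e>j]=\frac{K-j}K .$$
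So the $\zeta_e$ are independent and uniform on $(0,1]$.

*Protocol.* The team makes the moves of $\pi^*$, and answers its queries according to the ranks $\zeta_e$. After each move, the robots process the newly scanned cells in order. The owner of the cell containing the real survivor $e$ draws $\xi_e$. When the processed mass of $e$ first reaches $j/K$, for $j=1,\dots,K-1$, every robot broadcasts one bit saying whether it has drawn a rank for $e$ with $I_e=j$. This takes fewer than $kKn$ bits.

At processed mass $t$, everyone knows whether $I_e=j$ for each $j\le\min(Kt,K-1)$. Together with $Z_e$, this determines whether $I'_e\le Kt+1$, and if so the value of $I'_e$. Hence everyone knows whether $\zeta_e\le t$. All robots can therefore answer each query in the same way. They also agree on the broadcast schedule, which depends only on the shared coins and earlier broadcasts.

*Utility.* Fix $e$, and condition on the ranks and coins of all other survivors. Their fictitious ranks determine the $e$-free run and its mass $c_e$. The simulated policy finds the fictitious copy of $e$ exactly when $\zeta_e\le c_e$, so (1) holds for these values of $c_e$.

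The team scans $p_e$-mass at least $\min(\zeta_e,c_e)$. If $Z_e>I_e$, then $\zeta_e>\xi_e$. So the real survivor is rescued whenever $\xi_e\le c_e$ and $Z_e>I_e$. By (2), this has probability
$$\int_0^{c_e}\Pr\big[Z_e>\lceil Ks\rceil\big]\,ds\ \ge\ \frac{c_e}K\sum_{j=1}^K\frac{K-j}{K-j+1}\ \ge\ c_e\Big(1-\frac{1+\ln K}K\Big).$$
Take expectations and sum over $e$. □

**Proof of Theorem 5.** Write $a=a_\eta$. Then $0<a<1$ and $(1-a)^2=2\eta a$.

*The guarantee.* Let $\pi=\pi^{(1:k)}$, and let $P_1,\dots,P_k$ be any feasible paths. By submodularity and the hypothesis,
$$U_\pi(P_1\cup\dots\cup P_k)\le\sum_iU_{\pi^{(1:i-1)}}(P_i)\le\eta\sum_iU_{\pi^{(1:i-1)}}(\pi_i)=\eta\,U(\pi).$$
Proposition 1 now gives $(\eta+\theta)U(\pi)\ge(\theta-\theta^2/2)\mathrm{OPT}$. For $\theta=1-a$ we have $\eta a=\theta^2/2$, and so $a(\eta+\theta)=\theta-\theta^2/2$. Hence $U(\pi)\ge a\,\mathrm{OPT}$.

*Tightness.* Fix $H\ge2$, let $n$ be large, and put $M=\lfloor nH(1-a)/2\rfloor$. Each survivor has its own $M$ *front* cells, each of mass $a/M$, and its own $H$ *back* cells, each of mass $(1-a)/H$.

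There are $M+1$ robots, each in its own component of the graph. Each robot's finishing location is at distance exactly $B=M+2$ from its start. Robot $M+1$ has a single path, which scans all front cells at step $1$. Each robot $i\le M$ has two routes:

- The *front route* scans the $i$th front cell of every survivor at step $M+1$.
- The *back route* branches at step $i+1$ into one location for each back cell, which scans that cell alone, and then rejoins.

All other footprints are empty.

A silent robot $i\le M$ observes nothing before its only scan, so its policy is a fixed path. Suppose all earlier robots took the front route. Then a back route adds $(1-a)/H$ to the utility, while the front route adds
$$\frac{na}M\ \ge\ \frac{2a}{H(1-a)}\ =\ \frac1\eta\cdot\frac{1-a}H .$$
The solver may therefore return the front route for every $i\le M$. Robot $M+1$ then adds nothing, and the team's utility is $an$.

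A centralized team sends robots $1,\dots,M$ along their back routes. After step $1$, it knows which survivors are in back cells. Each robot in turn scans a new back cell of the lowest-numbered survivor still missing.

The numbers of back scans that the survivors require are independent and identically distributed, with mean $(1-a)(H+1)/2$. By the law of large numbers, $M$ scans suffice for the first $\lfloor n(H-1)/(H+1)\rfloor$ survivors with probability tending to $1$ as $n\to\infty$. The ratio of the two utilities is thus at most $a\,(H+1)/(H-1)+o(1)$. Taking $H$ and then $n$ large makes it at most $a+\varepsilon$. □
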